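# A Single Queue with Unknown Retransmission Statistics: A Seventh-Root Law for Stationary Dropping Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A slotted first-come first-served queue with Bernoulli arrivals and an Automatic Repeat reQuest (ARQ) protocol is considered. A failed packet is either sent again or dropped, and the cost is the mean queue length plus $\delta$ times the dropping rate. Optimal policies for this model are computed from the success probabilities of the successive attempts. It is asked how well one stationary, possibly randomized, policy can do when these probabilities are unknown. For every fixed arrival rate in $(0,1)$, the best worst-case ratio to the optimal cost is shown to be of exact order $\delta^{1/7}$. An explicit policy attains this order even against a controller that knows all future arrivals and decoding outcomes. The lower bound already holds for non-increasing success probabilities, whereas for non-decreasing ones a ratio independent of $\delta$ is achievable. A fixed retry limit combined with a fixed queue threshold has worst-case ratio at least of order $\delta^{1/3}$.

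## I. Introduction

Each retransmission improves the chance that one packet is delivered and delays all packets behind it. A transmitter must therefore decide when to give up. The right decision depends on the probabilities $q_1,q_2,\ldots$ with which successive attempts succeed. We call this sequence the *profile*. It depends on the fading statistics, the code and the receiver, which may all be unknown when the dropping rule is written into a protocol.

Giovanidis, Wunder and Bühler [1] formulated the dropping decision as a Markov decision problem with a known profile. Their solution is a table indexed by queue length and attempt number. They derived threshold properties for monotone profiles and proposed the simpler $\langle L,K\rangle$-policies, whose two thresholds are tuned numerically to the profile. Related structural results for service control and job termination, also with known statistics, appear in [2], [3]. Worst-case guarantees for simple pricing policies in queues are given in [4], for exponential service and parameters fitted to the instance. Unknown service distributions have been treated by estimation, for example in [5]. Delay plus rejection penalties is also studied in online scheduling [6], including unknown job sizes [7]. The general guarantees there use preemption and a faster server.

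The current work asks whether one table can serve all profiles. To our knowledge this has not been considered. We show that the unavoidable loss is of order $\delta^{1/7}$, with no logarithmic gap, where $\delta$ is the dropping penalty. This order is attained by dropping a packet after its $k$-th failure, at queue length $l$, with probability
$$\min\{1,\;k^2e^{l/L}/L^3\},\qquad L=\delta^{3/7}.$$
The lower bound covers every rule that carries nothing but the queue length from one packet to the next. It does not cover rules that collect statistics over many packets. The arrival rate is fixed throughout, and the constants depend on it.

Sections II and III describe the model and the minimax problem. Section IV states the main results, and Section V turns them into design rules. Section VI treats the $\langle L,K\rangle$-policies, and Section VII concludes. The proofs are collected in the Appendix.

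## II. A Single Queue with an Arbitrary Profile

We use the model of [1]. In each slot a packet arrives with probability $\lambda\in(0,1)$, and it joins the queue at the start of the next slot. The queue is initially empty and is served in order of arrival. The head packet makes one attempt per slot. Its $k$-th attempt succeeds with probability $q_k=1-p_k$, and feedback is immediate. After a failure the packet may be dropped.

Let $S_n$ be the number of attempts that packet $n$ needs. The $S_n$ are i.i.d., independent of the arrivals, and possibly infinite, with $\mathbf P(S>k)=p_1\cdots p_k$. A *schedule* assigns to packet $n$ a finite number of attempts $T_n$, with $1\le T_n\le S_n$. The packet is dropped if $T_n<S_n$. If $I_n$ is the time between arrivals $n$ and $n+1$, the waiting times satisfy
$$W_1=0,\qquad W_{n+1}=(W_n+T_n-I_n)^+. \tag{1}$$
The mean delay and the dropping fraction of a schedule $\pi$ are
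$$w(\pi)=\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbf E(W_n+T_n)\ge1,\qquad d(\pi)=\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbf P(T_n<S_n).$$

A general schedule may depend on all the $S_n$ and $I_n$. It is *causal* if each decision uses only past arrivals, past feedback and independent randomization.

We put $b=1/\lambda-1$. The letters $c$ and $C$, with or without an index, denote positive constants that depend **only on $\lambda$**. Those without an index may change from line to line.

## III. A Minimax Decision Problem

For a penalty $\delta\ge2$, the cost under the profile $\mathbf q$ is
$$J(\pi;\mathbf q)=\lambda\big(w(\pi)+\delta\, d(\pi)\big).$$
For a stationary policy with finite mean queue length, Little's law identifies this with the average cost per slot in [1]. Let $J^*(\mathbf q)$ be the infimum over causal schedules, and let $J^{\rm off}(\mathbf q)\le J^*(\mathbf q)$ be the infimum over all schedules.

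**Definition 1** *A **table** is a function $\pi(l,k)\in[0,1]$. If attempt $k$ fails in a slot that began with $l$ packets in the system, the packet is dropped with probability $\pi(l,k)$.*

Tables are the stationary randomized policies of the decision problem in [1]. Our lower bound holds for a wider class.

**Definition 2** *A policy is **local** if it applies the same rule to every packet, and this rule uses only the queue length at the packet's first attempt, the arrivals and feedback observed since then, and fresh randomization.*

A local policy may depend on $\lambda$ and $\delta$, but it is chosen before the profile. If it can retain a packet forever, its cost is taken to be infinite. Its ratio on a class $\mathcal Q$ of profiles is
$$\mathcal R_\delta(\pi;\mathcal Q)=\sup_{\mathbf q\in\mathcal Q}\frac{J(\pi;\mathbf q)}{J^*(\mathbf q)}.$$
We write $\mathcal Q_{\rm all}$, $\mathcal Q_\downarrow$ and $\mathcal Q_\uparrow$ for the classes of all, non-increasing and non-decreasing profiles.

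### A. The Embedded Chain

Let $x_n$ be the number of packets behind packet $n$ at its first attempt. Let $A_n$ be the number of arrivals during its $T_n$ slots of service. Under a local policy,
$$x_1=0,\qquad x_{n+1}=(x_n+A_n-1)^+ \tag{2}$$
is a Markov chain. We have $|A_n-1|\le T_n$. Wald's identity gives $\mathbf E[A_n\mid x_n,S_n]=\lambda\mathbf E[T_n\mid x_n,S_n]$.

Exactly $x_n+A_n$ packets arrive during the stay of packet $n$. The same identity therefore gives $\mathbf E(x_n+A_n)=\lambda \mathbf E(W_n+T_n)$, and so
$$\bar x\le\lambda w(\pi)\le\bar x+1,\qquad \bar x:=\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbf Ex_n. \tag{3}$$

## IV. Performance of Policies That Ignore the Profile

We first ask what the existence of a good schedule says about the profile. The following inequality extends Kingman's second-moment argument [8] to a queue with dropping.

**Lemma 1** *Let $\hat S_n=\min(S_n,K)$, where $K$ is a positive integer or $\infty$, and put $\theta=1/\lambda-\mathbf E\hat S$. Suppose $\mathbf E[\hat S-j\mid\hat S>j]\le\sigma<\infty$ for all integers $j\ge0$ for which this is defined. Suppose that a schedule has mean delay at most $w<\infty$ and that, for some $d>0$,*
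$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbf E(\hat S_n-T_n)^+\le\sigma d .$$
*Then $\theta\ge-\sigma d$. If also $\sigma d\le w$, then*
$$\lambda\mathbf E(\hat S-1)^2\le 6w(\theta^++3\sigma d)+6\sigma^2d. \tag{4}$$

It follows that removing a fraction of order $d$ of the longest packets leaves enough spare capacity for the others.

**Lemma 2** *Suppose some schedule has mean delay at most $w<\infty$ and dropping fraction at most $d>0$. Then there is an event $B$, determined by $S$ and an independent coin, with $\mathbf P(B)\le 48d/\lambda$ and*
$$1+v\le Cw\eta,\qquad\text{where}\quad v=\mathbf E[S^2;B^c],\quad \eta=1/\lambda-\mathbf E[S;B^c]. \tag{5}$$

For real $L>1$ define the table
$$\pi_L(l,k)=\min\{1,\;k^2e^{l/L}/L^3\}. \tag{6}$$
It uses neither the profile nor $\lambda$. The first theorem compares it with every achievable delay–dropping pair.

**Theorem 1** *Let the profile be arbitrary. If some schedule, not necessarily causal, has mean delay $w<\infty$ and dropping fraction $d$, then for every $L>1$*
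$$d(\pi_L)\le C\Big(L^{1/3}d+\frac{w}{L^2}\Big),\qquad w(\pi_L)\le C\Big(w+\sqrt{L^3wd}\Big).$$

Since $wd\le(w+\delta d)^2/\delta$, Theorem 1 yields
$$J(\pi_L;\mathbf q)\le C\Big(L^{1/3}+\frac{\delta}{L^2}+\sqrt{\frac{L^3}{\delta}}\Big)J^{\rm off}(\mathbf q). \tag{7}$$
At $L=\delta^{3/7}$ each of the three terms equals $\delta^{1/7}$. No local policy achieves a smaller order.

**Theorem 2** *Every local policy $\pi$ satisfies $\mathcal R_\delta(\pi;\mathcal Q_\downarrow)\ge c\,\delta^{1/7}$.*

Together, the two theorems solve the minimax problem up to constants.

**Corollary 1** *For $\mathcal Q=\mathcal Q_{\rm all}$ and for $\mathcal Q=\mathcal Q_\downarrow$,*
$$c\,\delta^{1/7}\le\inf_\pi\mathcal R_\delta(\pi;\mathcal Q)\le C\,\delta^{1/7}.$$
*This holds whether the infimum is over tables or over local policies. It also holds with $J^{\rm off}$ in place of $J^*$.*

The other monotone class of [1], which models Hybrid ARQ with combining gain, behaves differently.

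**Theorem 3** *The table $\pi(l,k)=\min\{1,l/\delta\}$ satisfies $\mathcal R_\delta(\pi;\mathcal Q_\uparrow)\le C$.*

This last table is a head-drop version of Random Early Detection [9], and it balances delay against penalties in the spirit of [6]. Marking probabilities that grow exponentially with the queue length are also known from congestion control [10].

## V. Design Rules for an Unknown Profile

If retransmissions are known to be at least as reliable as the attempts before them, Theorem 3 shows that a constant ratio needs neither the profile nor the attempt counter.

Otherwise the table (6) can be used. A packet that starts at queue length $l$ receives a random retry limit of order $Le^{-l/(3L)}$, and the queue never exceeds $\lceil3L\ln L\rceil$. As the queue grows, the longest packets are removed first. The queue thus adjusts the retry limit without any explicit estimation.

The last two terms of (7) correspond to the two profiles in the proof of Theorem 2. Both profiles contain rare packets that need about $\delta^{3/7}$ attempts.

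- In one, the other packets almost saturate the link. The long packets should be dropped early, and the optimal cost is $O(\delta^{2/7})$. Keeping them raises the cost to order at least $\delta^{3/7}$.
- In the other, the link has ample spare capacity. The long packets should be kept, and the optimal cost is $O(\delta^{3/7})$. Dropping them costs order $\delta^{4/7}$.

Either mistake costs a factor of order $\delta^{1/7}$. A policy could try to tell the cases apart from the queue length at which a long packet starts. The second profile prevents this: it includes packets of intermediate length, which reproduce the queue lengths typical of the first.

## VI. Comparison with the $\langle L,K\rangle$-Policies

The $\langle L,K\rangle$-policy of [1] drops a failed packet exactly when $l\ge L$ or $k\ge K$. It performs well in the examples of [1], where both thresholds are tuned. Without tuning, its worst-case ratio exceeds that of (6) by a power of $\delta$.

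**Theorem 4** *For all $L,K\in\{1,2,\ldots,\infty\}$, possibly depending on $\lambda$ and $\delta$,*
$$\mathcal R_\delta(\langle L,K\rangle;\mathcal Q_\downarrow)\ge c\,\delta^{1/3}.$$

A small $K$ discards packets that the link could carry. A large $K$ leaves overload to the queue threshold. In the example of the proof, that threshold mostly removes short packets, each of which frees little capacity.

## VII. Conclusions

For a fixed arrival rate, we have determined up to constants the price of fixing a stationary dropping rule before the ARQ success probabilities are known. It is bounded for non-decreasing profiles. It is of order $\delta^{1/7}$ for non-increasing or arbitrary profiles, and one explicit table attains this order even against full knowledge of the future.

The constants have not been optimized, and the hard profiles involve very long retransmission runs. Two questions remain open: how the ratio depends on a known lower bound for the $q_k$, and how much memory across packets is needed to improve the exponent.

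## APPENDIX

The symbols $\mathbf P_x$ and $\mathbf E_x$ refer to one packet that starts with $x$ packets behind it. Its index is omitted, and $x'=(x+A-1)^+$.

### A. Constraints on Arbitrary Schedules

*Proof of Lemma 1:* Put $X_r=\hat S_r-I_r$, so that $\mathbf EX=-\theta$. Let $M_n=\max_{0\le i\le n}(X_1+\dots+X_i)$ and $\mu_n=\mathbf EM_n$. Iterating (1) gives, on every sample path,
$$W_{j+n}\ge\max_{0\le i\le n}\sum_{r=j+n-i}^{j+n-1}X_r-\sum_{r=j}^{j+n-1}(\hat S_r-T_r)^+ .$$
The maximum has the law of $M_n$. Taking expectations and averaging over $j$,
$$\mu_n\le w+n\sigma d. \tag{8}$$
Since $\mu_n\ge-n\theta$, letting $n\to\infty$ proves $\theta\ge-\sigma d$.

When the random walk first exceeds a level $y\ge0$, its expected overshoot is at most $\sigma$. This follows by conditioning on the previous position and on the current $I_r$. The subsequent rise, up to time $n$, has mean at most $\mu_n$. Hence $\mathbf E(M_n-y)^+\le(\sigma+\mu_n)\mathbf P(M_n>y)$. Integrating over $y$,
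$$\mathbf EM_n^2\le2\mu_n(\sigma+\mu_n).$$

For a lower bound, note that $M_{j+1}$ has the law of $(M_j+X)^+$ with $X$ independent of $M_j$. For $u\ge0$ we have $((u+X)^+)^2\ge u^2+2uX+(X^+)^2$. Also $\mathbf E(X^+)^2\ge\lambda\mathbf E(\hat S-1)^2$, because $\mathbf P(I=1)=\lambda$. Summing over $j<n$ and using $\mu_j\le\mu_n$,
$$\mathbf EM_n^2\ge n\big(\lambda\mathbf E(\hat S-1)^2-2\theta^+\mu_n\big).$$

Therefore $\lambda\mathbf E(\hat S-1)^2\le2\mu_n\big(\theta^++(\sigma+\mu_n)/n\big)$. Take $n=\lceil w/(\sigma d)\rceil$. Then $1/n\le\sigma d/w$, and $\mu_n\le3w$ by (8). This gives (4). ∎

*Proof of Lemma 2:* Let $\beta=48d/\lambda$. If $\beta\ge1$, take $B$ to be the sure event.

Otherwise, since $\mathbf P(S=\infty)\le d<\beta$, there is a finite $K\ge1$ with $\mathbf P(S>K)\le\beta\le\mathbf P(S\ge K)$. Choose $B$ with $\{S>K\}\subseteq B\subseteq\{S\ge K\}$ and $\mathbf P(B)=\beta$. Lemma 1 applies with $\sigma=K$, and its first assertion gives
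$$\eta=\theta+K\beta\ge\theta^++(48/\lambda-1)Kd .$$
Since $\eta\le1/\lambda$, this implies $Kd\le1\le w$. Writing $V=\mathbf E(\hat S-1)^2$, we obtain from (4)
$$\lambda V\le6w\eta+6K^2d.$$

If $K\ge2$, then $\lambda V\ge\lambda\beta K^2/4=12K^2d$, and hence $\lambda V\le12w\eta$. If $K=1$, the same bound holds because $V=0$. Finally,
$$b=\theta+\mathbf E(\hat S-1)\le\eta+V\le Cw\eta,\qquad v\le2V+2.$$
These two inequalities give (5). ∎

### B. Proof of Theorem 1

*Proof:* We treat $d$ as a positive upper bound on the dropping fraction. The case $d=0$ follows by a limit. Take $B,v,\eta$ from Lemma 2 and put $\beta=48d/\lambda$. Note that $v\le Cw$, because $\eta\le1/\lambda$.

*Step 1: a single packet.* Under $\pi_L$ the queue cannot grow once $l\ge3L\ln L$. Thus only states $x\le3L\ln L$ occur. Define
$$\kappa=\kappa(x)=Le^{-x/(3L)},\qquad m=m(x)=\max\{1,Le^{-x/(2L)}\}.$$
On these states
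$$1\le m\le\kappa\le L,\qquad \kappa^2\le Lm,\qquad \kappa^3\le Lm^2,\qquad \kappa/m\le L^{1/3}. \tag{9}$$
The third relation is an equality when $m>1$, and it implies the fourth.

At attempt $k$ the queue length lies between $x+1$ and $x+k$. The table entry therefore lies between $\min(1,k^2/\kappa^3)$ and $k^2e^{k/L}/\kappa^3$. Condition on $S=s$. The lower bound on the entries gives
$$\mathbf P_x(T>k\mid s)\le e^{-k^3/(3\kappa^3)}. \tag{10}$$

Put $\omega(1)=0$, and $\omega(s)=\min\{1,(s/\kappa)^3\}$ for $s\ge2$. We claim that
$$\mathbf P_x(T<S\mid s)\le\omega(s), \tag{11}$$
$$s-\mathbf E_x[T\mid s]\ge s\,\omega(s)/75\qquad(s<\infty), \tag{12}$$
$$\mathbf E_x[T^je^{T/L}\mid s]\le C\min(s,\kappa)^j\qquad(j=1,2,3). \tag{13}$$

For (11) it suffices to take $2\le s\le\kappa$, and then $\sum_{k<s}k^2e^{k/L}/\kappa^3\le es^3/(3\kappa^3)\le\omega(s)$.

For (12), let $s\ge2$ and write the left side as $\sum_{k=1}^{s-1}\mathbf P_x(T\le k\mid s)$. At least $s/3$ terms have $k\ge s/2$. By (10), each is at least $1-e^{-s^3/(24\kappa^3)}\ge\omega(s)/25$.

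For (13), use $T\le s\le L$ if $s\le\kappa$. Otherwise use (10) and $1\le\kappa\le L$.

We also record that, by the definition of $\eta$,
$$\lambda\mathbf E_xT-1=\lambda\big(\mathbf E_x[T;B]-\mathbf E_x[S-T;B^c]-\eta\big). \tag{14}$$

*Step 2: the dropping fraction.* Let
$$f(y)=\frac{300}{\lambda}\Big(\frac1{m(y)}-\frac1L\Big)\quad(y\ge0),\qquad f(y)=0\quad(y<0),\qquad H(y)=\int_0^yf .$$
The function $f$ is Lipschitz and non-decreasing. For almost every $y\le x+T$ we have $f'(y)\le Ce^{T/L}/(Lm(x))$. Also $H(x')=H(x+A-1)$. Define
$$\Psi(x)=\mathbf P_x(T<S)+\mathbf E_xH(x')-H(x).$$
Taylor's formula, $|A-1|\le T$, (11) and (13) give
$$\Psi(x)\le\mathbf E\Big[\omega(S)+C_1\frac{\min(S,\kappa)^2}{Lm}\Big]+f(x)(\lambda\mathbf E_xT-1).$$

Insert (14). By (9) and (13), the terms on $B$ total at most $C\beta\kappa/m\le CL^{1/3}d$. Applying (12) on $B^c$,
$$\Psi(x)\le CL^{1/3}d+\mathbf E[F(S);B^c]-\lambda f(x)\eta, \tag{15}$$
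where
$$F(s)=\omega(s)\Big(1-\frac{\lambda f(x)s}{75}\Big)+C_1\frac{\min(s,\kappa)^2}{Lm}.$$
We show that the last two terms of (15) total at most $Cw/L^2$.

Suppose first that $m\ge L/2$. Then $\kappa\ge L/2$, so $\omega(s)\le4s^2/L^2$ and $F(s)\le Cs^2/L^2$. Hence $\mathbf E[F(S);B^c]\le Cv/L^2\le Cw/L^2$.

Suppose now that $m<L/2$. Then $\lambda f(x)\ge150/m$. With $C_2=\max(2,C_1)$, there are three ranges of $s$.

- If $s<m$, then $m>1$ and $\omega(s)\le s^3/(Lm^2)\le s^2/(Lm)$. Thus $F(s)\le Cs^2/(Lm)$.
- If $m\le s<C_2m$, the first term of $F$ is non-positive, and the same bound holds.
- If $s\ge C_2m$, then $s\geq 2$ and $mF(s)\le-s\omega(s)+C_1\min(s,\kappa)^2/L$. For $s\le\kappa$, (9) gives $s\omega(s)\ge s^4/(Lm^2)\ge C_1s^2/L$. For $s>\kappa$, it gives $s\omega(s)=s\ge C_1m\ge C_1\kappa^2/L$. Thus $F(s)\le0$.

In all ranges $F(s)\le Cs\min(s,m)/(Lm)$. Using (5) and $\mathbf E[S;B^c]\le1/\lambda$,
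$$\mathbf E[F(S);B^c]-\lambda f(x)\eta\le\min\Big\{\frac{Cw\eta}{Lm},\frac CL\Big\}-\frac{150\eta}{m}.$$
The right side is non-positive if $w\le cL$, for a suitable $c$. Otherwise it is at most $C/L\le Cw/L^2$.

We have shown $\Psi(x)\le C(L^{1/3}d+w/L^2)$ in every state. Summing along the chain (2), with $H\ge0=H(0)$, proves the bound on $d(\pi_L)$.

*Step 3: the delay.* By (13) and (14), $\lambda\mathbf E_xT-1\le\lambda(C_3\beta\kappa-\eta)$. Put
$$x_*=(10C_3L^3\beta/\eta)^{1/2}.$$
Since $x^2\kappa(x)\le5L^3$, we have $\lambda\mathbf E_xT-1\le-\lambda\eta/2$ for $x\ge x_*$. The function $Q(y)=((y-x_*)^+)^2$ satisfies
$$Q(x')-Q(x)\le2(x-x_*)^+(A-1)+T^2\mathbf 1\{x+T>x_*\}.$$

On $B^c$ the last term contributes at most $v$ to the expectation. On $B$ we bound it by $T^2(x+T)/x_*$. By (13), this contributes at most
$$C\beta(x\kappa^2+\kappa^3)/x_*\le C\beta L^3/x_*\le C\eta x_* .$$
Consequently
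$$\mathbf E_xQ(x')-Q(x)\le-\lambda\eta(x-x_*)^++v+C\eta x_* .$$
Summing along the chain gives $\bar x\le C(v/\eta+x_*)$. By (5), $v/\eta\le Cw$ and $x_*\le C\sqrt{L^3wd}$. The bound on $w(\pi_L)$ now follows from (3). ∎

### C. Proof of Theorem 2

We need some preparation. Let $G_t$ be geometric on $\{1,2,\ldots\}$ with mean $t\ge1$. A mixture of such laws has a log-convex tail, so its profile lies in $\mathcal Q_\downarrow$. By memorylessness, the number $A(t)$ of arrivals during $G_t$ slots satisfies
$$\mathbf P(A(t)\ge j+1)=\alpha_tz_t^{\,j}\quad(j\ge0),\qquad \alpha_t=\frac{\lambda t}{\lambda t+1-\lambda}\ge\lambda,\qquad z_t=1-\frac1{\lambda t+1-\lambda}. \tag{16}$$

Upper bounds on $J^*$ will come from a fixed, possibly infinite, retry limit. The $T_n$ are then i.i.d. If $\lambda\mathbf ET<1$, the discrete Pollaczek–Khinchine formula [11] gives
$$w=\mathbf ET+\frac{\lambda\mathbf E[T(T-1)]}{2(1-\lambda\mathbf ET)}. \tag{17}$$

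Now consider a local policy with finite mean delay $w$ on a finite geometric mixture. State $0$ of the chain (2) is reachable from every state, and by (3) it must be positive recurrent. The stationary law $\nu$ satisfies $\sum x\nu(x)\le\lambda w$ and $d=\sum\nu(x)\mathbf P_x(T<S)$. The mean increment in stationarity is zero, and the flows across each level balance. Thus
$$\nu(0)\mathbf P_0(A=0)=1-\lambda\mathbf E_\nu T, \tag{18}$$
$$\nu(x)\mathbf P_x(A=0)=\sum_{i<x}\nu(i)\mathbf P_i(A\ge x-i+1)\qquad(x\ge1). \tag{19}$$

For $0<\theta\le(1-\lambda)/2$ and $s\ge4/\lambda$, put $\gamma=4\theta/(\lambda s)\le\theta$ and $t=(1-\theta)/\lambda$. In the profile $\mathbf q(s,\theta)$, a packet is *heavy*, with law $G_s$, with probability $\gamma$. Otherwise it is *light*, with law $G_t$.

Write $\alpha=\alpha_t$ and $z=z_t$. The numbers $\alpha$, $1-\alpha$, $z$ and $1-1/t$ are all at least $c$, and
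$$\frac z{1-\alpha}=1-\frac{\theta}{1-\lambda}. \tag{20}$$
Let $a(x)$ be the probability that the policy drops a packet with law $G_s$ which starts in state $x$. Because the policy is local, **$a(x)$ does not depend on the rest of the mixture**.

**Lemma 3** *The following hold for the profile $\mathbf q(s,\theta)$.*

*(i) If $s\ge8\lceil\lambda^{-1}\ln(1/\gamma)\rceil$, then $J^*\le C(1/\theta+\delta\theta/s)$.*

*(ii) If a local policy has $w<\infty$ and $d\le\theta$, then*
$$\bar a:=\sum_x\nu(x)a(x)\ge\frac14,\qquad \nu(x)\le C\Big(\theta(1-\theta)^x+\frac1s\Big)\quad(x\ge0).$$

*Proof:* (i) Use the retry limit $K_0=\lceil\lambda^{-1}\ln(1/\gamma)\rceil$. A light packet is dropped with probability at most $e^{-\lambda K_0}\le\gamma$, so $d\le2\gamma$. Moreover $\lambda\mathbf ET\le1-\theta+\lambda\gamma K_0\le1-\theta/2$ and $\mathbf ET^2\le C+\gamma K_0^2\le C$. Apply (17).

(ii) We have $\lambda\mathbf ES=(1-\gamma)(1-\theta)+4\theta\ge1+2\theta$. By memorylessness, a drop saves on average $s$ slots for a heavy packet and $t$ slots for a light one. Hence $\lambda\mathbf E_\nu(S-T)\le4\theta\bar a+d$, and (18) gives
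$$0\le\nu(0)\mathbf P_0(A=0)\le\theta(4\bar a-1).$$
Dropping can only reduce $A$, so $\mathbf P_x(A=0)\ge(1-\gamma)(1-\alpha)\ge c$ for all $x$. It follows that $\bar a\ge1/4$ and $\nu(0)\le C\theta$.

For the same reason, $\mathbf P_i(A\ge j+1)\le(1-\gamma)\alpha z^j+\gamma$. Put
$$y_x=\sum_{i<x}\nu(i)z^{x-i},\qquad\text{so that}\qquad y_{x+1}=z(y_x+\nu(x)). \tag{21}$$
For $x\ge1$, equation (19) gives $\nu(x)\le\frac{\alpha}{1-\alpha}y_x+C\gamma$. By (20) and (21), $y_{x+1}\le(1-\theta)y_x+C\gamma$. Since $y_1\le C\theta$, iteration gives $y_x\le C\theta(1-\theta)^x+C\gamma/\theta$. The bound on $\nu(x)$ follows. ∎

*Proof of Theorem 2:* The ratio is always at least $1$, so we may assume that $\delta$ is large. Put
$$R=\delta^{1/7},\qquad s=R^3,\qquad\theta=R^{-2}.$$
Suppose that $\mathcal R_\delta(\pi;\mathcal Q_\downarrow)\le\varepsilon R$. We derive a contradiction when $\varepsilon$ is a sufficiently small constant.

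For the profile $\mathbf q(s,\theta)$, Lemma 3(i) gives $J^*\le CR^2$. The policy therefore has $w\le C\varepsilon s$ and $d\le C\varepsilon R^{-4}\le\theta$. So Lemma 3(ii) applies. By Markov's inequality,
$$\sum_{x>s}\nu(x)\le C\varepsilon. \tag{22}$$

Define a second profile $\mathbf q'$, whose quantities carry a prime. A packet has law $G_s$ with probability $b/(4s)$ and law $G_{1/(\lambda\theta)}$ with probability $b\lambda\theta/4$. Otherwise $S=1$. Then $\lambda\mathbf ES\le(1+\lambda)/2$ and $\mathbf ES^2\le Cs$. Formula (17) without dropping gives $J^*(\mathbf q')\le Cs$. Hence
$$\frac b{4s}\sum_x\nu'(x)a(x)\le d'\le\frac{C\varepsilon Rs}{\delta}=\frac{C\varepsilon}s. \tag{23}$$

By (18), $\nu'(0)\ge(1-\lambda)/2$. By (19), $\nu'(x)\ge\nu'(0)\mathbf P'_0(A\ge x+1)$, and this is trivially true for $x=0$ as well. Unless the packet is dropped, $A$ is the number of arrivals during $S$ slots. Also $\nu'(0)\mathbf P'_0(T<S)\le d'$. In (16) we have $z_{1/(\lambda\theta)}\ge1-\theta$, and $z_s^{\,x}\ge c$ for $x\le s$. Therefore
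$$\nu'(x)\ge c\Big(\theta(1-\theta)^x+\frac1s\Big)-d'\qquad(0\le x\le s).$$

For small $\varepsilon$, (23) lets us absorb $d'$ into the term $c/s$. Comparison with Lemma 3(ii) then gives $\nu(x)\le C\nu'(x)$ for all $x\le s$. By (22) and (23),
$$\frac14\le\sum_x\nu(x)a(x)\le C\varepsilon+C\sum_x\nu'(x)a(x)\le C\varepsilon .$$
This is impossible for small $\varepsilon$. ∎

### D. Proof of Theorem 3

*Proof:* Under the table $\min\{1,l/\delta\}$ we always have $x\le\delta$, so its cost is at most $C\delta$. Fix any causal schedule with $g=w+\delta d<\infty$. We show that the table costs at most $Cg$.

If all $q_k$ vanish, then $d=1$ and we are done. Otherwise $\sigma=\mathbf ES$ is finite, and monotonicity gives $\mathbf E[S-j\mid S>j]\le\sigma$. Causality then gives $\mathbf E(S_n-T_n)\le\sigma\mathbf P(T_n<S_n)$. Thus Lemma 1 applies with $K=\infty$ and with $g/\delta$ in place of $d$. In particular,
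$$\theta=1/\lambda-\sigma\ge-\sigma g/\delta.$$
If $\sigma>2/\lambda$, this forces $g\ge\delta/2$, and we are again done.

Assume $\sigma\le2/\lambda$. Summing $\mathbf E(S-j)^+\le\sigma\mathbf P(S>j)$ over $j$ gives $\mathbf ES^2\le2\sigma^2\le C$. Use (4) with $2g/\lambda$ in place of $w$ to obtain
$$b=\theta+\mathbf E(S-1)\le\theta^++\mathbf E(S-1)^2\le Cg(\theta^++g/\delta).$$
Together with $\theta\ge-Cg/\delta$, this gives
$$\theta+Cg/\delta\ge c/g. \tag{24}$$

For the table, $\mathbf P_x(T<S)\le\mathbf E[S(x+S)]/\delta\le C(x+1)/\delta$. By (3), its cost is at most $C(\bar x+1)$. Drops after the first attempt alone give $\mathbf E_x(S-T)\ge p_1x/\delta$. Hence
$$\mathbf E_x(x')^2-x^2\le-2\lambda x(\theta+p_1x/\delta)+C .$$
Let $u=N^{-1}\sum_{n\le N}\mathbf Ex_n$. Summation and Jensen's inequality yield $u(\theta+p_1u/\delta)\le C$.

If $\theta\ge b/2$, then $u\le C$. Otherwise $b/2<\mathbf ES-1\le p_1\sigma$, so $p_1\ge c$. In that case (24) shows that either $u\le Cg$ or $\theta+p_1u/\delta\ge c/g$. The latter also implies $u\le Cg$. Thus $\bar x\le Cg$ in all cases. ∎

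### E. Proof of Theorem 4

*Proof:* We may again assume that $\delta$ is large. Put $R=\delta^{1/3}$.

*Case $K\le R$.* Let $S$ have law $G_{2K}$ with probability $(1-\lambda)/(4K)$, and let $S=1$ otherwise. Then $\lambda\mathbf ES\le(1+\lambda)/2$, and (17) gives $J^*\le CK$. Every packet with $S>K$ is dropped, so $d\ge c/K$. The ratio is at least $c\delta/K^2\ge cR$.

*Case $K>R$.* Use the profile $\mathbf q(s,\theta)$ with $s=R/3$ and $\theta=\varepsilon/s$, where $\varepsilon$ is a small constant fixed below. Lemma 3(i) gives $J^*\le CR/\varepsilon$. If $w=\infty$ or $d>\theta$, the cost is at least $\lambda\delta\theta=3\lambda\varepsilon R^2$, which proves the claim.

Suppose instead that $w<\infty$ and $d\le\theta$. Then $\bar a\ge1/4$ by Lemma 3(ii). A heavy packet has $S>K$ with probability at most $e^{-3}$, so $L$ must be finite. Also $L\ge2$, since $L=1$ gives $d\ge c$. The chain stays in $\{0,\ldots,L-1\}$. A packet starting from $L-1-j$ needs $j$ arrivals to reach the queue threshold. By (16),
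$$a(L-1-j)\le e^{-3}+Cz_s^{\,j}. \tag{25}$$

It remains to bound $\nu$. A light packet has $S>K$ with probability at most $\xi:=e^{-\lambda R}\le\theta$. Let $i<x\le L-2$. Starting from $i$, the queue threshold cannot act before the $(x-i+1)$-th arrival. Starting from $x$, it cannot act before the first arrival. Therefore
$$\mathbf P_i(A\ge x-i+1)\ge(1-\gamma)\alpha z^{x-i}-\xi,\qquad \mathbf P_x(A=0)\le1-\alpha+\gamma+\xi .$$
By (19)–(21) and $\gamma,\xi\le\theta$,
$$y_{x+1}\ge(1-C\theta)y_x-C\xi\qquad(1\le x\le L-2). \tag{26}$$

A light packet starting from $i\le L-2$ is certainly dropped if it still needs at least two attempts after the $(L-1-i)$-th arrival. This has probability $\alpha z^{L-2-i}(1-1/t)^2$, so $d\ge cy_{L-1}$. A packet starting from $L-1$ has only one attempt, so $d\ge c\nu(L-1)$. Iterating (26) backwards and using $\nu(x)\le y_{x+1}/z$, we get
$$\nu(L-1-j)\le C(1-C\theta)^{-j}(\theta+j\xi)\qquad(0\le j\le L-1).$$

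Now $z_s\le1-1/s$. For small $\varepsilon$ it follows that $z_s/(1-C\theta)\le1-1/(2s)$. Summing against (25),
$$\bar a\le e^{-3}+C(s\theta+s^2\xi)=e^{-3}+C\varepsilon+Cs^2e^{-\lambda R}.$$
For small $\varepsilon$ and large $\delta$ this is below $1/4$, a contradiction. ∎
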